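# The Price of Algorithm Robustification in Peak-Minimizing EV Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much average-case performance an EV (electric vehicle) aggregator must give up for a worst-case guarantee on its peak. Zhao, Lin and Chen proposed to "robustify" a given online charging algorithm, and found in simulation that little is lost. We determine the limit of all such procedures in their model, assuming that renewable supply never exceeds the background load. Let $R^*(C)$ be the best competitive ratio that can be imposed on every feasible online algorithm, for all horizons and prediction intervals, while raising its expected peak by a factor of at most $C$. We give a simple procedure that attains $R^*(C)$ for every $C>1$, and we obtain sharp asymptotics at both ends of this curve. As $\epsilon\to0$, $R^*(1+\epsilon)=(\ln(1/\epsilon)+O(1))/(4\epsilon)$. As $C\uparrow e$, $R^*(C)-e\sim(e-C)^2/(2(e-1)\lambda)$, where $\lambda\approx1.751$ solves $e^\lambda=1+e\lambda$. At both ends, protecting an adaptive algorithm is strictly more expensive than protecting a single predicted trace.**

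## I. Introduction

An aggregator that pays a peak charge can lower its bill by rescheduling EV demand, but it must act before future demand is known. Forecast-driven algorithms, such as Receding Horizon Control (RHC), often do well on typical inputs and badly on others. Competitive algorithms offer the opposite balance. Without predictions, the optimal competitive ratio is $e$ [2][3], and it is attained by buying $e$ times the offline optimal peak of the demand seen so far.

Zhao, Lin and Chen [1] proposed to combine the two approaches. They compute the optimal competitive ratio under multi-stage interval predictions. Their *Algorithm-Robustification* procedure then clips the decisions of any given algorithm so that this ratio is guaranteed. The evidence that clipping preserves average-case performance is empirical. Our goal is to find out how much can provably be preserved, by clipping or by any other procedure.

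Related trade-offs have been studied for combinations of optimistic and pessimistic algorithms [4], and for learning-augmented algorithms [5]. However, the closest results that we know do not answer this question. Bamas et al. [6] robustify speed-scaling schedules, but for total energy. Bibbens et al. [7] obtain order-optimal trade-offs against advised decisions under a peak charge, but their demand is known and only prices are uncertain. Degryse et al. [8] and Lee et al. [9] obtain optimal trade-offs for randomized online bidding with one predicted value. We show in Section V that such bidding strategies yield charging algorithms that protect one predicted trace. An algorithm such as RHC, however, revises its plan as information arrives.

We make two contributions, both for nonnegative net demand. First, we derive a *fundamental limit*. For some inputs, keeping the expected peak within $1+\epsilon$ of that of the given algorithm forces a competitive ratio of at least $(\ln(1/\epsilon)-1)/(4\epsilon)$. For example, a loss of 1% can force a ratio above 99, while a ratio of 52 suffices for a single predicted trace. We also show that keeping the loss factor at $C<e$ forces the ratio above $e$ by an amount quadratic in $e-C$. These examples use long horizons and wide prediction intervals.

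Second, we give an *optimal procedure*, called Dual-Cap. It attains every pair of guarantees that can be attained uniformly over horizons, predictions and given algorithms. We prove that it matches both lower bounds asymptotically, including their leading constants.

Section II defines the model. Section III proves the lower bounds, and Section IV presents the matching procedure. Section V treats a single predicted trace, and Section VI concludes.

## II. System Model

### A. Model for Demand and Prediction

We use the model of [1]. There are $T$ time-slots. An amount $a_{i,j}\ge0$ of EV demand is revealed in slot $i$ and is due by the end of slot $j$. The net non-deferrable demand $b_i$ is the background load minus the renewable supply. **We assume that $b_i\ge0$**, and absorb $b_i$ into $a_{i,i}$.

The day-ahead information $Y$ specifies an interval for each demand, and the precision of later intra-day intervals. A realization $Z$ lists the demands and the intra-day intervals. The realizations compatible with $Y$ form a polytope $\mathcal Z_Y$, and $Z_t$ denotes the part of $Z$ known in slot $t$.

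An online algorithm $\pi$ buys $E_t\ge0$ units in slot $t$, based on $Y$ and $Z_t$, and serves demand earliest-deadline-first (EDF). It is *feasible* if it meets all deadlines for all $Z\in\mathcal Z_Y$. Its peak is $E^p_\pi(Z)=\max_tE_t$, and the offline optimal peak is $E^*_{\rm off}(Z)$. A feasible algorithm is *$R$-competitive* if $E^p_\pi(Z)\le RE^*_{\rm off}(Z)$ for all $Z\in\mathcal Z_Y$.

For a window $J$ of consecutive slots, let $A(J)$ be the demand that both arrives and is due within $J$.

*Lemma 1 ([1, Lemmas 1 and 2]):* A profile $(E_t)$ meets all deadlines if and only if $\sum_{t\in J}E_t\ge A(J)$ for every window $J$. Further, $E^*_{\rm off}(Z)=\max_JA(J)/|J|$.

By Lemma 1, replacing random purchases by their expectations preserves feasibility. It also does not increase the expected peak. Hence, we only consider deterministic algorithms.

### B. Objective

We call a pair $(C,R)$ *achievable* if, for every $T$, every $Y$ and every feasible online algorithm $\pi$, some feasible online algorithm $\pi'$ satisfies

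$$E^p_{\pi'}(Z)\le\min\{C\,E^p_\pi(Z),\ R\,E^*_{\rm off}(Z)\}\quad\text{for all }Z\in\mathcal Z_Y.\tag{1}$$

For $C>1$, let $R^*(C)$ be the infimum of such $R$. Theorem 2 will show that $R^*(C)$ is unchanged if we only compare the *expected* peaks of $\pi'$ and $\pi$, even when $\pi'$ knows the input distribution.

*Remark 1:* Some restriction on surplus renewable energy is necessary. Let $b_t=-1$ for all $t$, $a_{1,T}=T$ and $a_{T,T}\in[0,1]$. The offline peak may be zero, so an algorithm with a finite ratio buys nothing before slot $T$. When $a_{T,T}=1$, its peak is at least $1$, although buying $1/T$ in every slot is always feasible. Thus, no $C$ independent of $T$ is possible.

### C. A Motivating Example

We first examine the procedure of [1]. Let $E^{pe}_t$ be the smallest offline peak over realizations that extend $Z_t$. It is shown in [1] that an $R$-competitive algorithm obeys $E_t\le RE^{pe}_t$, and that the optimal ratio is
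$$\eta_Y^*=\sup_{Z,J}\frac{A(J)}{\sum_{t\in J}E^{pe}_t}.$$

Suppose that some day-ahead lower bound is positive. Then $E^{pe}_t$ is positive and continuous on $\mathcal Z_Y$, so the supremum is attained at some $(Z,J)$. By Lemma 1, every $\eta^*_Y$-competitive algorithm must buy exactly $\eta^*_YE^{pe}_t$ throughout $J$. After $J$, continue $Z$ in the way that minimizes the offline peak. On the resulting trace, every such algorithm has ratio exactly $\eta^*_Y$, while an algorithm tuned to that trace has ratio $1$. Thus, a better guarantee against $\pi$ requires some $R>\eta^*_Y$.

Clipping can waste this slack. With target $R>1$, it moves the purchase of $\pi$ to the nearest value that still allows an $R$-competitive completion. Let $T=N^2$ with $N$ large. Let the only demands be a known $a_{1,T}=N$ and an uncertain $a_{N+1,T}\in[0,T-N]$. Let $\pi$ buy $1$ in every slot, and let $a_{N+1,T}=T-N$.

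Clipping buys $R/N$ in each of the first $N$ slots, and falls $N-R$ behind. It then follows $\pi$ for as long as possible, and finishes at rate $R$. Spreading the shortfall would have kept the peak below $N/(N-1)$. Hence, the loss from clipping can *grow* with $R$.

### D. Summary of Notations

| Symbol | Meaning |
|---|---|
| $C$, $R$ | Guarantees against $\pi$ and against the offline optimum |
| $g_t$ | Offline optimal peak of the demand that has arrived by slot $t$ |
| $P_t$ | Peak to which $\pi$ is committed after slot $t$ |
| $v_t$ | $\min\{Rg_t,CP_t\}$ |
| $\lambda$ | Positive root of $e^\lambda=1+e\lambda$ |

## III. Fundamental Limit of Robustification

### A. Two Caps on the Purchase

Fix a demand realization and a feasible profile $(E_t)$ for it. Let $g_t$ be the offline optimal peak when all arrivals after slot $t$ are deleted. Let $q_{t,d}$ be the demand due by slot $d$ that has arrived but is unserved at the end of slot $t$. Define $P_0=0$ and

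$$P_t=\max\Big\{P_{t-1},\ E_t,\ \max_{d>t}\frac{q_{t,d}}{d-t}\Big\},\qquad v_t=\min\{Rg_t,CP_t\}.\tag{2}$$

We will use RHC with a zero forecast, which is the Optimal Available (OA) algorithm of [10]. In slot $u$, OA buys the maximum over $d\ge u$ of the pending demand due by $d$, divided by $d-u+1$. It never misses a deadline, and its purchases do not increase while no demand arrives.

If arrivals stop after slot $t$, switching from $(E_t)$ to OA therefore gives a peak of at most $P_t$. Also, the profile itself must serve $q_{t,d}$ within $d-t$ slots. Hence,

$$g_t\le P_t\le\max_uE_u.\tag{3}$$

*Theorem 2:* For $C,R\ge1$, the following are equivalent.

(a) For every demand realization and every feasible profile, the profile $(v_t)$ in (2) is feasible.

(b) The pair $(C,R)$ is achievable.

(c) For every $T$, $Y$, feasible online algorithm $\pi$ and finitely supported distribution on $\mathcal Z_Y$, some $R$-competitive $\pi'$ satisfies $\mathbb E[E^p_{\pi'}]\le C\,\mathbb E[E^p_\pi]$.

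*Proof:* The value $v_t$ can be computed online by simulating $\pi$. Thus, (a) implies (b) by (3). Clearly, (b) implies (c).

Suppose that (a) fails, so that $\sum_{t\in J}v_t<A(J)$ for some window $J$. Add a small $\zeta>0$ to every $a_{t,t}$ and every $E_t$. This raises each $g_t$ and $P_t$ by at most $\zeta$, so the violation persists. Now some demand arrives in every slot. Let $Z^t$ be this realization with the arrivals after slot $t$ deleted. Choose $Y$ with zero lower bounds and large upper bounds, and let all intra-day intervals equal the day-ahead ones.

Let $\pi$ follow $(E_t)$ while the demand agrees with $Z^T$, and run OA from the first disagreement. Then $\pi$ is feasible, and $E^p_\pi(Z^t)\le P_t$.

Let $\pi'$ be $R$-competitive, and put $x_t=E^p_{\pi'}(Z^t)\le Rg_t$. In slot $t$, it cannot distinguish $Z^T$ from $Z^t$, so it buys at most $x_t$. Hence, $\sum_{t\in J}x_t\ge A(J)$. With $I=\{t\in J:CP_t<Rg_t\}$, we obtain
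$$\sum_{t\in I}x_t\ \ge\ A(J)-\sum_{t\in J\setminus I}Rg_t\ >\ C\sum_{t\in I}P_t.$$
If $I$ is empty, no such $\pi'$ exists. Otherwise, (c) fails for the uniform distribution on $\{Z^t:t\in I\}$. ■

### B. Lower Bounds

Our examples are easiest to describe in continuous time, with all demand due at time $1$. Below, $A(t)$ is the cumulative demand, and $\bar P$ is the purchase rate of $\pi$.

*Lemma 3:* Let $A,\bar g,\bar P$ be bounded, nonnegative and nondecreasing on $[0,1]$, with $A(0)=0$. Put $Q(t)=A(t)-\int_0^t\bar P$. Suppose that, for all $s\le t$,
$$A(t)-A(s)\le\bar g(t)(1-s),\qquad0\le Q(t)\le\bar P(t)(1-t).$$
If $(C,R)$ is achievable, then

$$\int_0^1\min\{R\bar g,C\bar P\}\,dt\ \ge\ A(1)=\int_0^1\bar P\,dt.\tag{4}$$

*Proof:* Set $a_{t,T}=T\big(A(\frac tT)-A(\frac{t-1}T)\big)$ and $E_t=T\int_{(t-1)/T}^{t/T}\bar P$. The backlog after slot $t$ is $TQ(t/T)$, and $Q(1)=0$. Hence, the profile is feasible and $P_t\le\bar P(t/T)$. Lemma 1 gives $g_t\le\bar g(t/T)$. By Theorem 2, $\frac1T\sum_tv_t\ge A(1)$. Now let $T\to\infty$. ■

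In the first example, $\pi$ postpones work and then clears it in a burst, just before a large job arrives. The constraint $C$ prevents $\pi'$ from getting far ahead early, and the constraint $R$ prevents it from following the burst.

*Theorem 4:* For $0<\epsilon<1$ and $\omega=1+\ln(1/\epsilon)$,
$$R^*(1+\epsilon)\ \ge\ \frac{(\ln(1/\epsilon)+2\epsilon\omega)^2}{4\epsilon\omega}\ \ge\ \frac{\ln(1/\epsilon)-1}{4\epsilon}.$$

*Proof:* Fix $p>\omega$. The example has three stages.

1. Before $t_1=1-\epsilon$, demand arrives at rate $1$, and $\bar P(t)=\ln\frac1{1-t}$. Then $Q(t)=\bar P(t)(1-t)$.
2. At $t_1$, a job of size $\epsilon$ arrives, so that $Q(t_1)=\epsilon\omega$. From then on, $\bar P=p$.
3. The backlog vanishes at $t_2=t_1+\epsilon\omega/p<1$. At this time, a last job of size $p(1-t_2)$ arrives.

Lemma 3 applies with $\bar g=1$ before $t_2$, and $\bar g=1+p$ from $t_2$ on. The total demand is $A(1)=1+\epsilon(p-\omega)$. In (4), bound the integrand by $R$ on $[t_1,t_2)$ and by $C\bar P$ elsewhere. With $C=1+\epsilon$, this gives
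$$\epsilon\big(1+\epsilon(p-\omega)\big)\ \ge\ (Cp-R)\,\epsilon\omega/p.$$
Equivalently, $R\omega\ge p(\omega-1+2\epsilon\omega)-\epsilon p^2$. Choosing $p=\omega+(\omega-1)/(2\epsilon)$ gives the first inequality. The second follows from $(\omega-1)^2/\omega\ge\omega-2$. ■

For the second example, we start from the classical hard input of [2], in which the arrival rate is inversely proportional to the remaining time. We pair it with a profile that repeatedly becomes optimal for the demand seen so far.

*Theorem 5:* For $1<C<e$, we have $R^*(C)>e$. As $C\uparrow e$,
$$R^*(C)\ \ge\ e+(1-o(1))\frac{(e-C)^2}{2(e-1)\lambda}.$$

*Proof:* Let $\kappa=\frac{e-C}{e(C-1)}$, and let $k>e$ be the unique solution of

$$k-e\ln k=\frac{1+e\kappa}{1+\kappa}.\tag{5}$$

Put $K=(1+\kappa)k$ and $p_j=eK^j$. We use the variable $x=1/(1-t)$, so that $dt=dx/x^2$. For $1\le x<K^N$, set $A=e\ln x$ and $\bar g=x$. The first condition of Lemma 3 holds because $e\ln z\le z$. Define
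$$\bar P=\begin{cases}p_j,&p_j/k\le x\le p_j,\\ p_j+e(x-p_j),&p_j\le x<(1+\kappa)p_j.\end{cases}$$
These ranges fit together because $(1+\kappa)p_j=p_{j+1}/k$. The function $\bar P$ is nondecreasing because $K>1+e\kappa$.

The backlog solves $dQ/dx=e/x-\bar P/x^2$, with $Q=0$ at $x=1$. On the two ranges, respectively, the solution is
$$Q=\frac{p_j}x-e\ln\frac{p_j}x\qquad\text{and}\qquad Q=\frac{\bar P}x.$$
It is continuous by (5), and it satisfies $0\le Q\le\bar P/x$. At $x=K^N$, the backlog is zero. There, we release a last job of size $e$, keep $\bar P=p_N$, and make $\bar g$ a large constant. The remaining time contributes at most $Ce$ to either side of (4).

Each period $[K^j,K^{j+1}]$ contributes the same amounts to (4). Letting $N\to\infty$, we get
$$R\ln K-\int_1^K(Rx-C\bar P)^+\frac{dx}{x^2}\ \ge\ e\ln K.$$
In particular, $R\ge e$, so the inequality remains true with $ex$ in place of $Rx$ inside the integral. Rescale $x$ and $\bar P$ by $p_0$. The graph of $(ex-C\bar P)^+$ becomes a triangle with base $[C/e,1+\kappa]$ and height $e-C$. Therefore,
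$$R\ \ge\ e+\frac{C(e-C)^2}{2e(C-1)(1+\kappa)^2\ln K}.$$
As $C\uparrow e$, we have $\kappa\to0$, and (5) gives $\ln K\to\lambda$. ■

## IV. Algorithm Design and Analysis

### A. The Dual-Cap Procedure

Theorem 2 suggests the following procedure.

> **Algorithm 1: Dual-Cap Robustification**
>
> **Input:** A feasible online algorithm $\pi$, and parameters $C,R$.
>
> In each slot $t$:
> 1. Simulate $\pi$ on its own backlog, and update $P_t$ by (2).
> 2. Compute $g_t$ by Lemma 1.
> 3. Buy $v_t=\min\{Rg_t,CP_t\}$, and serve demand by EDF.

Condition (a) of Theorem 2 is preserved under limits in $R$. Hence, for every $C>1$, Dual-Cap is feasible and satisfies (1) with $R=R^*(C)$, which is finite by Theorem 6 below. Unlike clipping, it tracks the peak to which $\pi$ is committed, and so it starts to repay a shortfall as early as its caps permit.

### B. Matching Upper Bounds

Suppose that Dual-Cap is infeasible. Take a shortest window that violates Lemma 1, and renumber its slots $1,\dots,n$. We keep the values of $g_t,P_t,v_t$ in these slots, and reset $g_0=P_0=v_0=0$. All three sequences are nondecreasing.

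We count only demand that arrives and is due within the window. Let $a_t$ be the amount arriving in slot $t$, and let $\sigma_t$ be the amount that $\pi$ serves in slot $t$. Put
$$y_t=n-t,\qquad A_t=\sum_{u\le t}a_u,\qquad Q_t=A_t-\sum_{u\le t}\sigma_u,\qquad B_t=A_t-\sum_{u\le t}v_u.$$
Then $B_t>0$ for $1\le t\le n$, since otherwise $[t+1,n]$ would be a shorter violating window. In particular, $g_1>0$. By Lemma 1 and (2), for $0\le s\le t\le n$,

$$A_t-A_s\le g_ty_s,\tag{6}$$
$$\sigma_t\le P_t,\qquad0\le Q_t\le P_ty_t.\tag{7}$$

Both theorems below derive a contradiction from these inequalities.

*Theorem 6:* For all sufficiently small $\epsilon>0$,
$$R^*(1+\epsilon)\le\frac{\ln(1/\epsilon)+11}{4\epsilon}.$$

*Proof:* See Appendix A. ■

The proof shows that, however long $\pi$ postpones work, Dual-Cap's backlog stays below about $\ln(1/\epsilon)\,g_ty_t$. If $\pi$ then bursts at rate $p$ while Dual-Cap can only buy $zp$, the shortfall is proportional to $z(1-z)\le1/4$.

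*Theorem 7:* As $C\uparrow e$,
$$R^*(C)\le e+(1+o(1))\frac{(e-C)^2}{2(e-1)\lambda}.$$

*Proof:* See Appendix B. ■

Here the proof shows that a violating input must resemble the example of Theorem 5. On a logarithmic scale, the cap $CP_t$ does almost all of its harm in short clusters, which are at least about $\lambda$ apart.

Combining Theorems 4–7 gives our main result.

*Corollary 8:* For nonnegative net demand,
$$R^*(1+\epsilon)=\frac{\ln(1/\epsilon)+O(1)}{4\epsilon}\quad(\epsilon\to0),\qquad R^*(C)-e\sim\frac{(e-C)^2}{2(e-1)\lambda}\quad(C\uparrow e).$$

## V. Comparison with a Single Predicted Trace

We now show that both prices are lower when good performance is required on only one trace.

In online bidding [11], a strategy is an increasing sequence $(x_i)_{i\in\mathbb Z}$ that ranges from $0$ to $\infty$. Its cost for a target $u>0$ is $\sum_{i:x_{i-1}<u}x_i$. For a randomized strategy, let $c(u)$ be the expected cost, with $c(0)=0$.

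*Proposition 9:* If $c$ is finite, then buying $c(g_t)$ in slot $t$ is feasible, and has peak $c(E^*_{\rm off}(Z))$.

*Proof:* Fix the bids and any window, with notation as in (6). The slots with $x_{i-1}<g_t\le x_i$ are consecutive. By (6), their arrivals total at most $x_i\cdot\#\{t:g_t>x_{i-1}\}$. Summing over $i$ and taking expectations gives $A_n\le\sum_tc(g_t)$, so Lemma 1 applies. The claim on the peak holds because $c$ is nondecreasing. ■

Given a prediction $\hat u>0$, Degryse et al. [8, Theorem 6 and Corollary 8] construct strategies with $c(u)\le Ru$ for all $u$ and $c(\hat u)\le C\hat u$, in the following cases:

- For $R\ge2/\ln2$, one may take $C=R-w$, where $w$ is the larger root of $we^{1/w}=R$.
- As $R\downarrow e$, one may take $C=e-\Omega((R-e)^{1/4})$.

Taking $\hat u$ to be the offline peak of the predicted trace gives the middle column below.

| Allowed loss | Sufficient $R$ for one trace | Optimal $R$ for an arbitrary algorithm |
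|---|---|---|
| $C=1+\epsilon$, $\epsilon\to0$ | $(1+o(1))/(2\epsilon)$ | $(\ln(1/\epsilon)+O(1))/(4\epsilon)$ |
| $C=1.01$ | $52$ | more than $99$ |
| $C\uparrow e$ | $e+O((e-C)^4)$ | $e+\Theta((e-C)^2)$ |

## VI. Conclusion

We have studied the average-case cost of a worst-case guarantee in peak-minimizing EV charging with nonnegative net demand. Dual-Cap attains the best trade-off that holds uniformly over horizons and predictions, and we have found sharp asymptotics at both ends of this trade-off.

Two questions remain. First, we have no closed form for $R^*(C)$ at intermediate $C$. Second, a fixed $Y$ with narrow intervals can admit a much better trade-off. It would be useful to compute that trade-off efficiently, as [1] does for $\eta^*_Y$.

## References

[1] S. Zhao, X. Lin, and M. Chen, "Robust online algorithms for peak-minimizing EV charging under multi-stage uncertainty," *IEEE Trans. Automatic Control*, 2017. Numbering follows the technical report.

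[2] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, no. 1, 2007.

[3] N. Devanur, K. Makarychev, D. Panigrahi, and G. Yaroslavtsev, "Online algorithms for machine minimization," arXiv:1403.0486, 2014.

[4] M. Mahdian, H. Nazerzadeh, and A. Saberi, "Online optimization with uncertain information," *ACM Trans. Algorithms*, vol. 8, no. 1, 2012.

[5] T. Lykouris and S. Vassilvitskii, "Competitive caching with machine learned advice," *J. ACM*, vol. 68, no. 4, 2021.

[6] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson, "Learning augmented energy minimization via speed scaling," in *NeurIPS*, 2020.

[7] J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, and M. Hajiesmaili, "Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement," arXiv:2610.31447, 2026.

[8] M. Degryse, I. Saakour, C. Dürr, and S. Angelopoulos, "The Pareto frontier of randomized learning-augmented online bidding," arXiv:2605.06106, 2026.

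[9] C. Lee, D. Lee, J. Lee, Y. Shin, and C. Yun, "Optimal learning-augmented algorithm for online bidding," arXiv:2605.07349, 2026.

[10] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *IEEE FOCS*, 1995.

[11] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, no. 4, 2008.

## Appendix

Both proofs work in the shortest violating window of Section IV-B.

### A. Proof of Theorem 6

Let $C=1+\epsilon$, $\Lambda=5+\ln(C/\epsilon)$ and $R=(\Lambda+5)/(4\epsilon)$. For small $\epsilon$, this $R$ is below the stated bound, and $R\ge\Lambda^2$.

Define the shortfall $D_t=B_t-Q_t=\sum_{u\le t}(\sigma_u-v_u)$ and the reserve $H_t=\epsilon P_ty_t-D_t$. We prove by induction that

$$B_t\le\Lambda g_ty_t\qquad\text{and}\qquad H_t\ge0.\tag{8}$$

Both hold at $t=0$. At $t=n$, the first contradicts $B_n>0$.

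Call slot $u$ *free* if $v_u=CP_u$, and *capped* otherwise. From (7),

$$D_u\le B_u\le CP_uy_u-H_u,\tag{9}$$
$$H_u\ge H_{u-1}+\epsilon(P_u-P_{u-1})y_{u-1}\quad\text{if $u$ is free}.\tag{10}$$

Fix $t\ge1$, assume (8) at all earlier indices, and write $g=g_t$. For $s<t$, we have

$$B_s\le xy_s\ \text{ and }\ v_{s+1}\ge x+g\quad\Longrightarrow\quad B_t\le(x+g)y_t.\tag{11}$$

Indeed, (6) gives $B_t\le xy_s+gy_s-(x+g)(y_s-y_t)$.

*1) The backlog.* Let $s<t$ be the last index with $g_s\le g/\Lambda$. Then $B_s\le gy_s$. For $s<u\le t$, we have $Rg_u>\Lambda g$, so any such slot with $v_u<\Lambda g$ is free.

If $v_{s+1}\ge2g$, then (11) proves the bound on $B_t$. Otherwise, slot $s+1$ is free and $CP_s<2g$. Let $r$ be the first slot in $(s,t]$ with $v_r\ge3g$, or $r=t+1$ if there is none. Slots $s+1,\dots,r-1$ are free, so (9) and (10) give $B_{r-1}\le3gy_{r-1}$. We may therefore assume that $r\le t$. Then $P_r-P_s\ge g/C$.

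Let $w$ be the first slot in $[r,t]$ for which
$$v_w\ge\Lambda g\qquad\text{or}\qquad y_{w-1}\le(\epsilon/C)\,y_{r-1},$$
or $w=t+1$ if there is none. We claim that

$$B_{w-1}\le(\Lambda-1)gy_{w-1}.\tag{12}$$

This is clear if $w=r$. Otherwise, each slot $u\in[r,w-1]$ is free, so $0<B_u\le v_uy_u$ by (9) and (10). It follows that
$$\frac{B_u}{y_u}\le\frac{B_u+v_u}{y_u+1}=\frac{B_{u-1}+a_u}{y_{u-1}}.$$
By (6), $\sum_{j=u}^{w-1}a_j\le gy_{u-1}$. Summation by parts then gives
$$\sum_{u=r}^{w-1}\frac{a_u}{y_{u-1}}\le g\Big(1+\sum_{u=r+1}^{w-1}\frac1{y_{u-2}}\Big)\le g\Big(1+\ln\frac{y_{r-1}}{y_{w-2}}\Big)\le g\Big(1+\ln\frac C\epsilon\Big).$$
Adding $B_{r-1}/y_{r-1}\le3g$ proves (12).

If $w=t+1$, we are done. Otherwise, put $x=B_{w-1}/y_{w-1}\le(\Lambda-1)g$. By (11), it suffices to show that $v_w\ge x+g$. This is immediate if $v_w\ge\Lambda g$. If not, slots $s+1,\dots,w$ are all free, and (9) and (10) give
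$$v_wy_{w-1}-B_{w-1}\ \ge\ \epsilon\sum_{u=s+1}^w(P_u-P_{u-1})y_{u-1}\ \ge\ \frac\epsilon C\,gy_{r-1}\ \ge\ gy_{w-1}.$$
Thus, $B_t\le\Lambda gy_t$.

*2) The reserve.* If slot $t$ is free, then $H_t\ge0$ by (10). Suppose that it is capped, and put $p=P_t$, so that $g<Cp/R$. We now let $s\le t$ be the last index with $v_s\le\sqrt\epsilon\,p$. Then

$$D_s\le4\epsilon^{3/2}py_s.\tag{13}$$

This is trivial for $s=0$. If $s$ is free, then $s<t$ and $D_s\le\epsilon P_sy_s\le\epsilon v_sy_s$. If $s$ is capped, then $D_s\le B_s\le\Lambda v_sy_s/R\le4\epsilon v_sy_s$.

If $s=t$, then (13) gives $H_t\ge0$. Otherwise,
$$0<B_t\le(\Lambda+1)gy_s-\sqrt\epsilon\,p\,(y_s-y_t).$$
Since $(\Lambda+1)g\le4\epsilon Cp$, we obtain

$$y_t\ge(1-4C\sqrt\epsilon)\,y_s.\tag{14}$$

Let $r$ be the first capped slot in $(s,t]$, and put $z=v_r/p$ and $j=t-r+1$. Free slots do not increase $D$, so $D_{r-1}\le D_s$. If $z\ge1$, then $D_t\le D_s$. If $z<1$, we have the two bounds
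$$D_t\le D_s+(1-z)pj,\qquad D_t\le B_t\le\frac{(\Lambda z+C)py_s}R-zpj.$$
The second uses $B_{r-1}\le\Lambda g_ry_s$, $g_r=zp/R$ and (6). Averaging the two with weights $z$ and $1-z$ eliminates $j$. In either case, (13) and $z(1-z)\le1/4$ yield
$$D_t\le\epsilon py_s\Big(4\sqrt\epsilon+\frac{\Lambda+4C}{\Lambda+5}\Big).$$
Since $\Lambda\sqrt\epsilon\to0$, the bracket is at most $1-4C\sqrt\epsilon$ for small $\epsilon$. By (14), $D_t\le\epsilon py_t$. This completes the induction. ■

### B. Proof of Theorem 7

Let $R\ge e>C$ and $\delta=\ln(R/C)$. We show that a violating window forces

$$1-\frac eR\le(1+o(1))\frac{e\,\delta^2}{2(e-1)\lambda}\qquad(\delta\to0),\tag{15}$$

uniformly over all inputs. This suffices. Indeed, fix $\xi>0$ and take $R=e+(1+\xi)\frac{(e-C)^2}{2(e-1)\lambda}$. Then $\delta\sim(e-C)/e$, and (15) fails when $C$ is close to $e$.

*1) A logarithmic scale.* Normalize $A_n=1$. Put $\phi_t=v_t/R=\min\{g_t,e^{-\delta}P_t\}$. By (3), $0<g_t\le e^\delta\phi_t$. For a real *level* $\ell$, let $m(\ell)$ be the number of slots with $\phi_t\le e^\ell$. Define
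$$V(\ell)=A_{m(\ell)},\quad y(\ell)=y_{m(\ell)},\quad F(\ell)=V(\ell)-V(\ell-1),\quad S(\ell)=e^\ell y(\ell-1).$$
Then $\int F=1$ and $\int S=e\sum_t\phi_t<e/R\le1$. Hence, the *loss* $L=\int(F-S)^+$ satisfies
$$L>1-e/R\qquad\text{and}\qquad\int(S-F)^+\le L.$$
We will bound $L$ by the right side of (15).

By (6), for $\ell\le\ell'$,

$$V(\ell')-V(\ell)\le g_{m(\ell')}\,y(\ell)\le e^{\ell'+\delta}y(\ell).\tag{16}$$

In particular, $F\le e^\delta S$. Thus, $\|F-S\|_1\le2L=O(\delta)$.

Call $\ell$ *marked* if $P_{m(\ell)}\le e^{\ell+\delta}$. If $F(\ell)>S(\ell)$, then $g_{m(\ell)}>e^\ell\ge\phi_{m(\ell)}$, so $\ell$ is marked. Since $m$ is right-continuous, a decreasing limit of marked levels is also marked.

For $s\le r\le t$, (7) gives $A_t-A_s\le P_r(y_s-y_r)+P_ty_r$. Hence, if $\ell\le k\le k'$ and both $k$ and $k'$ are marked,

$$V(k')-V(\ell)\le e^\delta\big[e^ky(\ell)+(e^{k'}-e^k)y(k)\big].\tag{17}$$

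*2) The loss lies in short clusters.* Call $\ell$ *flat* if $y(\ell-\frac12)>0.9\,y(\ell-1)$. Applying (16) to $[\ell-\frac32,\ell-1]$ and $[\ell-1,\ell+\frac12]$ gives
$$F(\ell-\tfrac12)+F(\ell+\tfrac12)\le e^\delta\big[e^{\ell-1}y(\ell-\tfrac32)+e^{\ell+1/2}y(\ell-1)\big].$$
For flat $\ell$ and small $\delta$, it follows that
$$(S-F)(\ell-\tfrac12)+(S-F)(\ell+\tfrac12)\ge S(\ell)\big[e^{-1/2}-e^{\delta-1}-e^{1/2}(e^\delta-0.9)\big]\ge\frac{S(\ell)}{20}.$$
Thus, the integral of $S$ over flat levels is at most $40L$. These levels contribute at most $40(e^\delta-1)L=o(L)$ to the loss.

Let $\mathcal L$ be the bounded set of non-flat levels with $F>S$. Suppose that $k$ is marked and $k+\gamma\in\mathcal L$, where $0\le\gamma\le\frac12$. Then (17), with $\ell=k+\gamma-1$, gives

$$1<\frac{F(k+\gamma)}{S(k+\gamma)}\le e^\delta\big[1-(1-e^{-\gamma})(1-\rho)\big],\qquad\rho=\frac{y(k)}{y(k+\gamma-1)}\le0.9.\tag{18}$$

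For small $\delta$, this forces $\gamma\le11\delta$. Any two points of $\mathcal L$ are therefore within $11\delta$ of each other or more than $\frac12$ apart. Hence, $\mathcal L$ splits into finitely many clusters. Their infima $k_1<k_2<\cdots$ are marked and at least $\frac12$ apart, and cluster $i$ lies in $[k_i,k_i+11\delta]$.

*3) The input varies slowly.* Let $h=\sqrt\delta$ and $f(\ell)=(V(\ell+h)-V(\ell))/h$, so that $\int f=1$. By (16), the function $e^{h+\delta}S-F-hf$ is nonnegative. Its integral is at most $e^{h+\delta}-1-h=O(\delta)$. Together with $\|F-S\|_1=O(\delta)$, this gives $\|f-F\|_1=O(h)$.

Let $U$ be the indicator of $[0,1]$. The convolution $(f*U)(\ell)$ is the average of $F$ over $[\ell,\ell+h]$. Since $F$ has total variation at most $2$, we have $\|f*U-F\|_1\le h$. Hence, $\|F*U-F\|_1=O(h)$.

Put $N=\lceil h^{-1/2}\rceil$ and $M=F*U^{*N}$. Then $\|M-F\|_1=O(Nh)=o(1)$. The density $U^{*N}$ is unimodal, and its maximum tends to zero, so $\|M'\|_1\le2\max U^{*N}=o(1)$. Define
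$$M_i=M(k_i),\qquad\Delta_i=7\int_{k_i-3}^{k_i+3}\big(|S-M|+|f-M|+|M'|\big).$$
These intervals have bounded overlap, so $\sum_i\Delta_i=o(1)$. Further,

$$\int_{k_i-3}^{k_i+3}|S-M_i|\le\Delta_i,\qquad\int_{k_i-3}^{k_i+3}|f-M_i|\le\Delta_i.\tag{19}$$

Fix a small $\theta>0$, and take $\delta\le\theta^2$. The function $e^{-\ell}S(\ell)$ is nonincreasing. Averaging over $[\ell,\ell+\theta]$ and over $[\ell-\theta,\ell]$ therefore gives

$$e^{-\theta}(M_i-\Delta_i/\theta)\le S(\ell)\le e^\theta(M_i+\Delta_i/\theta),\qquad\ell\in[k_i,k_i+2].\tag{20}$$

*4) The loss of one cluster.* Call cluster $i$ *regular* if $\Delta_i<\theta^2M_i$. On any other cluster, (20) gives $S=O(\Delta_i/\theta^2)$. Since $F-S\le(e^\delta-1)S$, such a cluster has loss $O(\delta^2\Delta_i/\theta^2)$. For fixed $\theta$, these losses total $o(\delta^2)$.

For a regular cluster, $S=(1+O(\theta))M_i$ on $[k_i,k_i+2]$. In (18), with $k=k_i$ and $\gamma\le11\delta$, we then have
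$$\rho=e^{\gamma-1}\frac{S(k_i+1)}{S(k_i+\gamma)}=\frac1e+O(\theta).$$
Hence, the loss of this cluster is at most

$$(1+O(\theta))M_i\int_0^{11\delta}\Big(\delta-\big(1-\tfrac1e\big)\gamma+O(\theta\delta)\Big)^+d\gamma=\Big(\frac e{2(e-1)}+O(\theta)\Big)\delta^2M_i.\tag{21}$$

*5) The spacing of clusters.* Suppose that cluster $i$ is regular and that $\gamma=k_{i+1}-k_i\le2$. By (19),
$$V(k_{i+1})-V(k_i-1)\ge\int_{k_i-1}^{k_{i+1}-h}f\ge(1+\gamma-O(\theta))M_i.$$
By (17) and (20), the same difference is at most
$$e^\delta\Big[S(k_i)+\frac{e^\gamma-1}eS(k_i+1)\Big]=\Big(1+\frac{e^\gamma-1}e+O(\theta)\Big)M_i.$$
Thus, $e^\gamma-1-e\gamma\ge-O(\theta)$. The left side is negative on $[\frac12,\lambda)$ and has a simple zero at $\lambda<2$. Therefore, $\gamma\ge\lambda-O(\theta)$.

The intervals $[k_i,k_i+\lambda-O(\theta))$ of the regular clusters are thus disjoint. The integral of $S$ over each is at least $(\lambda-O(\theta))M_i$. Since $\int S\le1$, the values $M_i$ of the regular clusters sum to at most $1/\lambda+O(\theta)$. Summing (21), and adding the flat levels and the other clusters, we obtain
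$$(1-o(1))L\le\Big(\frac e{2(e-1)\lambda}+O(\theta)+o(1)\Big)\delta^2.$$
Letting $\delta\to0$ and then $\theta\to0$ proves (15). ■
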